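# Blackbox Differentiation of Approximate Solvers: Constant-Factor Tours That Are Exact in the Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blackbox differentiation trains a network through a combinatorial solver by calling the solver again on perturbed costs. Its guarantees assume that the solver is exact. We ask how much solution quality a polynomial-time solver must give up to keep them. For the metric traveling salesman problem, only a constant factor is lost. We construct a randomized constant-factor approximation algorithm that always returns a Hamiltonian cycle, and whose mean output exactly minimizes every cost vector, metric or not, over one fixed polytope. For Max-Cut the answer is the opposite: unless NP has randomized quasi-polynomial algorithms, a polynomial-time solver that keeps the guarantees cannot achieve any constant ratio above 1/2.

## 1 Introduction

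Vlastelica et al. (2020) showed how to place a combinatorial solver inside a neural network. Their backward pass adds a multiple of the loss gradient to the costs, solves the problem again, and returns the scaled difference of the two solutions. For an exact solver, this is the gradient of a continuous interpolation of the linearized loss.

Their traveling salesman (TSP) experiment therefore solves an NP-hard problem in every pass. They also try a heuristic, and note that approximate solvers fall outside their theory. An approximation ratio alone does not help. The backward pass subtracts two outputs, and the perturbed costs may be negative or violate the triangle inequality. This suggests a question:

> Which approximation ratios can a polynomial-time solver achieve if the unmodified backward pass is to keep its guarantees?

We answer it for two classical problems.

- For metric TSP, **a constant ratio is achievable** (Theorem 1), with the guarantees holding in expectation. The solver optimizes exactly over a polytope that lies *inside* the TSP polytope. Always returning the same tour gives ratio $n/2$, and we know of no earlier solver with these guarantees and ratio $o(n)$.
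- For Max-Cut, **the ratio 1/2 of a random cut is optimal** (Theorem 2), although ordinary approximation algorithms reach 0.878.

## 2 Related Work

We group earlier work by its purpose.

**Motivated by learning.** Approximate inference can defeat structured learning even when it has good approximation guarantees (Kulesza & Pereira, 2007). Mulamba et al. (2021) optimize over a cache of earlier solutions. Vivier-Ardisson et al. (2025) turn local search into a Markov chain layer with an associated convex loss. Neither gives a worst-case approximation ratio for a polynomial-time layer.

**Motivated by incentives.** Our monotonicity condition is the weak monotonicity of mechanism design (Saks & Yu, 2005). Exact optimization over a fixed set of distributions is known there as being *maximal in distributional range* (Dobzinski & Dughmi, 2009). Truthfulness is known to obstruct approximation in public projects and auctions (Papadimitriou et al., 2008; Dughmi & Vondrák, 2011).

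The closest positive result is due to Lavi & Swamy (2011), who scale a relaxation by its integrality gap and decompose the scaled point exactly. Combined with the analysis of Wolsey (1980), this idea yields Eulerian multigraphs of mean degree three. Shortcutting them to tours changes the edge marginals nonlinearly, and exactness is lost. Tours themselves leave no room for scaling, since all their degrees equal two.

**Motivated by Hamiltonicity.** Our rounding uses absorbers, in the spirit of Rödl et al. (2006), and paths that end in connected switches. Such switches also appear in a recent preprint on Chvátal's toughness conjecture (arXiv:2612.22466, Lemma 2.8). There they serve to find one Hamiltonian cycle. We need a distribution of Hamiltonian cycles with prescribed edge marginals.

## 3 Method

Let $Y\subseteq\{0,1\}^N$ be the feasible set. A *solver* is a possibly randomized algorithm that returns some $y(w)\in Y$ for every rational cost vector $w$. We write $\bar y(w)=\mathbb E\,y(w)$.

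Fix $\lambda>0$ and an affine loss $f(y)=f_0+g\cdot y$, such as the Hamming distance to a label. With $y_\lambda(w)=y(w+\lambda g)$, the interpolation and the backward pass of Vlastelica et al. are

$$f_\lambda(w)=f(y_\lambda(w))+\tfrac1\lambda\,w\cdot\bigl(y_\lambda(w)-y(w)\bigr)\qquad\text{and}\qquad\tfrac1\lambda\bigl(y_\lambda(w)-y(w)\bigr).$$

For exact solvers, their Observation 3 gives $f(y_\lambda(w))\le f_\lambda(w)\le f(y(w))$. In particular, training never pulls toward a solution of higher loss. Requiring just this, in the mean and for all $g$, is equivalent to

$$(w'-w)\cdot\bigl(\bar y(w')-\bar y(w)\bigr)\le0\quad\text{for all }w,w'.\tag{1}$$

We call such a solver **monotone**.

**Proposition 1.** *Suppose that a monotone solver is invariant under positive scaling of costs, and returns each $y\in Y$ with certainty on some input. Then it is exact.*

**Example 1 (Standard heuristics).** The nearest-neighbor, greedy and Christofides algorithms are scale invariant. Each returns a given tour when its edges cost 1 and all other edges cost 2. None is exact, so none is monotone.

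Our TSP solver is shown in Algorithm 1. The rest of this section defines its ingredients.

> **Algorithm 1.** Solver$(w)$
>
> 1. Draw a uniformly random partition $\mathcal S$ of the cities into classes of prescribed sizes.
> 2. Compute the lexicographically smallest minimizer $y^*$ of $w\cdot y$ over the polytope $\mathcal K_{\mathcal S}$.
> 3. Return a random Hamiltonian cycle whose mean is exactly $y^*$.

### 3.1 Construction and Properties of the Solver

Let $Y$ be the set of Hamiltonian cycles on $n$ cities. We require three properties.

**Property B1.** The expected running time is polynomial in the input length.

**Property B2.** There is a polytope $\mathcal K\subseteq\operatorname{conv}Y$, depending only on $n$, such that for every $w$ the mean $\bar y(w)$ is a vertex of $\mathcal K$ minimizing $w\cdot y$.

**Property B3.** There is an absolute constant $\alpha$ such that $w\cdot\bar y(w)\le\alpha\operatorname{opt}(w)$ for every metric $w$, where $\operatorname{opt}(w)=\min_{y\in Y}w\cdot y$.

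Property B2 implies (1), and by linearity it gives

$$\mathbb E f_\lambda(w)=\frac1\lambda\Bigl[\min_{y\in\mathcal K}\bigl(w\cdot y+\lambda f(y)\bigr)-\min_{y\in\mathcal K}w\cdot y\Bigr].$$

This is the interpolation of an exact solver on the vertices of $\mathcal K$, so the theory of Vlastelica et al. applies to it unchanged. Off finitely many hyperplanes, **the backward pass is an unbiased estimate of its gradient**. The two calls need not share their randomness.

**Classes.** The constants used below are absolute and are listed in Section A.1. The partition $\mathcal S$ consists of a class $B$ of *anchors* and a sequence of classes

$$C_0,\ A_1,\ C_1,\ \dots,\ A_\ell,\ C_\ell .$$

Cities in the classes $C_j$ are *carriers*. Each carrier $c$ has two *slots* $c^-$ and $c^+$, one for each of its tour edges. Cities in $P=A_1\cup\dots\cup A_{\ell_1}$ are *relays*. The union of the remaining $A_j$ is denoted by $W$.

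**Switches.** A *switch* $Q$ is a tuple of distinct cities: relays $q_1,\dots,q_s$, *ports* $v_1,\dots,v_{2h}\in W$, and $h$ *connectors* in $W$, where $h\in\{s,2s\}$. Its weighted graph $G_Q$ has weight $1/h$ on each port–connector pair and weight $1/\Lambda$ on each pair $q_iv_i$.

**The linear program.** The variables are nonnegative:

- $\pi_Q$ for each switch $Q$;
- $x_e$ for each relay–relay pair and each anchor–relay pair;
- $z_{cuc'}$ for each $(c,u,c')\in C_{j-1}\times A_j\times C_j$, where $1\le j\le\ell$;
- $\beta_e$ for each anchor–anchor pair and each pair of an anchor and a carrier slot.

A dot denotes summation over an index, and $x(U,U')$ is the weight between $U$ and $U'$. The constraints range over $q\in P$, $v\in W$, $u\in P\cup W$, $b\in B$ and carriers $c,c'$:

$$\sum_{Q\ni q}\pi_Q=D,\qquad\sum_{Q\ni v}\pi_Q\deg_{G_Q}(v)=\sigma;\tag{2}$$

$$\deg_x(q)=\tfrac1\Lambda,\quad\deg_x(b)=1,\quad x(U,P\setminus U)\ge2\ \text{ for }U\subset P,\ r\le|U|\le|P|-r;\tag{3}$$

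$$z_{\cdot u\cdot}=1,\quad z_{c\cdot\cdot}+\beta(c^+,B)=1,\quad z_{\cdot\cdot c}+\beta(c^-,B)=1,\quad\deg_\beta(b)=1;\tag{4}$$

$$\beta(c^\pm,B)\ge\eta,\quad\beta(b,B)\ge\tfrac12,\quad\beta(U,B\setminus U)\ge1\ \text{ for }U\subset B,\ 2\le|U|\le|B|-2;\tag{5}$$

$$z_{cu\cdot},\ z_{c\cdot c'},\ z_{\cdot uc'},\ \beta(c^\pm,b)\ \le\ \eta/4.\tag{6}$$

Set $\tau_u=3/2-1/\Lambda$ for $u\in P$ and $\tau_u=2-\sigma$ for $u\in W$. Write $[uv]$ for the unit vector of an edge. We define $\mathcal K_{\mathcal S}$ as the image of the feasible set under the linear map

$$\Psi=\sum_Q\pi_QG_Q+x+\beta+\sum_{c,u,c'}z_{cuc'}\Bigl(\frac{\tau_u}2[cu]+\frac{\tau_u}2[uc']+\Bigl(1-\frac{\tau_u}2\Bigr)[cc']\Bigr),\tag{7}$$

in which each slot is identified with its city.

**Theorem 1.** *Algorithm 1 always returns a Hamiltonian cycle and has Properties B1, B2 and B3.*

### 3.2 Efficient Computation of a Tour

The main work lies in the last line of Algorithm 1.

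**Proposition 2.** *Given any rational solution of (2)–(6), one can sample in expected polynomial time a Hamiltonian cycle whose mean is exactly $\Psi$.*

The sampler selects switches and links them by a spanning tree. Each city $u\in P\cup W$ then lacks a random number $t_u$ of edges, and a single perfect matching supplies them all. The marginals of this matching are affine in the numbers $t_u$. Constraints (2) and (3) force $\mathbb E t_u=\tau_u$ for every feasible solution, which is why (7) is linear. Finally, the switches join everything into one cycle without changing any marginal. The proofs are in Section A.2.

## 4 A Lower Bound for Max-Cut

For Max-Cut, $Y$ consists of the edge indicators of cuts of the complete graph, and costs are negated weights. A uniformly random cut ignores its input, so it is monotone, and it has ratio 1/2.

**Theorem 2.** *Fix $\varepsilon>0$. Suppose that a monotone solver runs in expected polynomial time and cuts, in expectation, at least a fraction $1/2+\varepsilon$ of the edges of every complete bipartite graph. Then every problem in NP has a bounded-error randomized algorithm running in time $2^{(\log n)^{O(1)}}$.*

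Thus, barring such algorithms, no efficient modification of the algorithm of Goemans & Williamson (1995) can be monotone and keep a constant advantage over 1/2. The failure already occurs on graphs whose maximum cut is obvious.

## 5 Discussion

Exact solvers are not necessary for the guarantees of blackbox differentiation, but the price of replacing them depends on the problem. Theorem 1 is a complexity result: its ratio and the exponent of its running time are far too large for practical use. Its guarantees hold in expectation and for a fixed affine loss. We leave open whether a small ratio is possible, and whether a deterministic monotone TSP solver can achieve a constant ratio in polynomial time.

## A Appendix

### A.1 Values of the Constants

We set

$$D=4^5,\quad\Lambda=2D,\quad r=6\Lambda,\quad s=r\Lambda,\quad\Delta=7s,\quad k=4\Delta,\quad\gamma=2\Delta+1,\quad\sigma=\frac1{k\gamma^{\gamma\Delta}},$$

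$$\ell_1=256\Lambda,\qquad\ell_2=\frac{(6s+r)D\ell_1}{s\sigma},\qquad\ell=\ell_1+\ell_2,\qquad\eta=\frac1{7(\ell+1)}.$$

A switch contains at most $\Delta$ cities. The class sizes are $|A_j|=m$ and $|C_j|=(1+4\eta)m$, where $m$ is the largest multiple of $1/\eta$ that leaves at least $32m$ cities for $B$.

For $n$ above an absolute constant, we have $m\ge8/\eta$ and $|B|\le33m$. We assume this throughout. For smaller $n$, the solver returns the lexicographically smallest optimal tour, and $\mathcal K=\operatorname{conv}Y$.

### A.2 Proofs

**Proof of Proposition 1.** Let $y_0$ be optimal for $w$ and returned with certainty on $w_0$. Apply (1) to $Mw$ and $w_0$, and divide by $M>0$. This gives $(w-w_0/M)\cdot(\bar y(w)-y_0)\le0$. Letting $M\to\infty$ yields $w\cdot\bar y(w)\le w\cdot y_0$, so the output is optimal almost surely. ∎

We use the following standard results. For (i)–(iv), see Schrijver (2003).

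- **(i) Matroid intersection.** The intersection of two matroid independence polytopes is the convex hull of the common independent sets.
- **(ii) Matroid union.** The unions of $j$ independent sets of a matroid $M$ form a matroid $M^j$, with rank function $F\mapsto\min_{T\subseteq F}\bigl(|F\setminus T|+j\operatorname{rk}T\bigr)$.
- **(iii) Tree packing.** Nonnegative edge weights whose cuts all have weight at least 2 dominate a convex combination of spanning trees.
- **(iv) Perfect matchings.** Nonnegative edge weights form a convex combination of perfect matchings if all degrees equal 1 and every odd vertex set has cut weight at least 1.
- **(v) Local lemma** (Moser & Tardos, 2010). Consider events determined by independent variables. Suppose each has probability at most $p$ and shares variables with at most $d$ others. If $ep(d+1)\le1$, resampling finds an outcome avoiding all of them in an expected polynomial number of steps.

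The convex decompositions above, and line searches in matroid polytopes, take polynomial time (Grötschel et al., 1988).

The first observation is a known form of iterated rounding (Beck & Fiala, 1981; Király et al., 2012; Bansal, 2019). We include its short proof.

**Observation 1.** *Let $p$ lie in the independence polytope of a matroid. Let $\mathcal R$ be a family of sets such that each element lies in at most $d$ of them. One can efficiently sample an independent set $I$ with marginals $p$ such that always $\bigl||I\cap R|-p(R)\bigr|\le2d$ for all $R\in\mathcal R$.*

**Proof.** Let $F\ne\emptyset$ be the set of fractional coordinates. By uncrossing, the tight rank constraints are spanned by those of a chain. Each successive difference in the chain has integer weight, so it contains either no element of $F$ or at least two. Keeping these constraints tight therefore imposes at most $|F|/2$ equations on a direction supported on $F$.

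Fewer than $|F|/2$ sets of $\mathcal R$ contain more than $2d$ elements of $F$. Hence some nonzero direction supported on $F$ preserves both the tight constraints and the weights of these sets. Move to one of the two ends of the feasible segment in this direction, with probabilities that preserve the mean, and repeat.

Each move lowers the dimension of the minimal face containing the point. The weight of $R$ stays fixed until at most $2d$ of its coordinates are fractional, and afterwards it changes by at most $2d$ in total. With integer directions of polynomial size, each move adds only polynomially many bits to a common denominator. ∎

**Observation 2.** *Let $Z$ be a set of more than $40r$ cities, and let $w$ be a metric. There is a weighted graph $H_Z$ on $Z$ with all degrees equal to 1 and cost at most $20r\operatorname{opt}(w)$, such that for all $U\subseteq Z$,*

$$H_Z(U,Z\setminus U)\ge\tfrac34\min\{|U|,\,|Z\setminus U|,\,r\}.$$

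**Proof.** Order $Z$ cyclically along an optimal tour and put $\rho=40r$. For each window of $\rho$ consecutive cities of $Z$, add weight $1/(\rho(\rho-1))$ to every pair in the window. All degrees then equal 1. Each window has total weight 1/2, and each tour edge lies in the span of $\rho-1$ windows. The triangle inequality gives the cost bound.

If window $i$ contains $a_i$ cities of $U$, the cut has weight at least $\sum_ia_i(\rho-a_i)/\rho^2$. When all $a_i\le\rho/4$, this is at least $3|U|/4$. The case in which all $a_i\ge3\rho/4$ is symmetric.

Otherwise some $a_i$ lies in $[\rho/4,3\rho/4]$, because consecutive values differ by at most 1. At least $\rho/4$ windows then have $a_i\in[\rho/8,7\rho/8]$. Together they contribute at least $7\rho/256\ge r$. ∎

#### A.2.1 Proof of Proposition 2

Steps 1 and 2 remove conflicts by repeated thinning, a device reminiscent of Alon (1992).

**Step 1: selecting switches.** We sample a family $\mathcal Q$ of switches such that

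- $\Pr[Q\in\mathcal Q]=\pi_Q$ for every switch $Q$;
- no two members share a city of $W$;
- every relay lies in at least one and at most $\Lambda$ members.

Every port and connector has degree at least 1 in $G_Q$. By (2), the vector $\pi/\sigma$ thus has total weight at most 1 on the switches through any $v\in W$. Apply Observation 1 to this vector and the free matroid, with $d=\Delta$ and one set for each city, consisting of the switches through it. In the resulting family $\mathcal F_0$, each $v\in W$ lies in at most $\gamma$ switches. Each relay lies in $D/\sigma$ switches, up to an error of $2\Delta$.

Color $W$ greedily with $\gamma\Delta$ colors so that cities in a common member of $\mathcal F_0$ get different colors. For $i=1,\dots,\gamma\Delta$, consider the partition matroid on $\mathcal F_{i-1}$ that allows at most one switch through each city of color $i$. The constant vector $1/\gamma$ lies in its polytope. Apply Observation 1, with the same sets, to obtain $\mathcal F_i$.

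The members of the final family $\mathcal F$ are disjoint in $W$, and $\Pr[Q\in\mathcal F]=k\pi_Q$. Each round divides the error at a relay by $\gamma$ and adds at most $2\Delta$. The error thus never exceeds $4\Delta=k$, and every relay lies in between $k(D-1)$ and $k(D+1)$ members of $\mathcal F$.

Now give the members of $\mathcal F$ independent uniform labels from $\{1,\dots,k\}$. The number $X$ of switches through a given relay with a given label is binomial, with mean in $[D-1,D+1]$. Hence

$$\Pr[X=0]+\Pr[X>\Lambda]\le e^{-(D-1)}+e^{D+1}2^{-\Lambda-1}<e^{-300}.$$

Call a relay bad if one of these two events occurs for some label. This has probability at most $ke^{-300}$, and shares variables with fewer than $k\Lambda s$ other such events. Since $ek^2\Lambda s<2^{99}$, result (v) supplies a labeling with no bad relay. Let $\mathcal Q$ be a uniformly random label class. It has all three properties.

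**Step 2: linking the switches.** Condition on $\mathcal Q$. Any $j$ of its members contain at least $js/\Lambda=jr$ distinct relays. By Hall's theorem, we can assign each relay $q$ to a switch $\phi(q)\in\mathcal Q$ containing it, so that every switch receives at least $r$ relays.

Contract the fibers of $\phi$. By (3), every cut of the resulting multigraph has $x$-weight at least 2. By (iii), the relay–relay part of $x$ dominates a convex combination $x'$ of its spanning trees.

Let $M$ be the direct sum of the following matroids, and let $p$ be the indicated point of its polytope:

- the graphic matroid of the contracted multigraph, with weights $x'$;
- the free matroid on a second copy of the relay–relay pairs, with weights $x-x'$;
- for each anchor, the rank-one uniform matroid on its edges to $P$, with weights $x$.

The elements at each relay have total weight $1/\Lambda$. Every element meets a relay, so all coordinates of $Dp$ are at most 1/2. By (ii), $Dp$ lies in the polytope of $M^D$. Observation 1, with one set per relay and $d=2$, gives a set $I_0$ that is independent in $M^D$ and has marginals $Dp$. It has at most $\lfloor1/2+4\rfloor=4$ elements at each relay.

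Color the relays with five colors so that those adjacent in $I_0$ differ. For $i=1,\dots,5$, suppose that $I_{i-1}$ is independent in $M^{D/4^{i-1}}$. It splits into four independent sets of $M^{D/4^i}$, so the constant vector $1/4$ on $I_{i-1}$ lies in the polytope of that matroid. This vector also lies in the polytope of the partition matroid that allows one element at each relay of color $i$. Using (i), sample a common independent set $I_i$ with these marginals.

The set $I_5$ is independent in $M$, has marginals $p$, and meets each relay at most once. A rank constraint that is tight in expectation is tight almost surely. Hence $I_5$ contains a spanning tree of the contracted multigraph and exactly one edge at each anchor. Place the edges of $I_5$ in the tour. Their mean is $x$.

Join each relay $q$ met by $I_5$ to its port in $\phi(q)$. If $q$ is not met, join it to its port in at most one of the *other* members of $\mathcal Q$ containing it, choosing each with probability $1/(\Lambda-1)$. This is possible because there are at most $\Lambda-1$ of them. A relay is met with probability $1/\Lambda$, so every edge $q_iv_i$ of every selected switch is placed with probability exactly $1/\Lambda$.

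**Step 3: filling the degrees.** In each selected switch, reserve one edge at every port and two at every connector for Step 4. For $u\in P\cup W$, let $t_u\in\{0,1,2\}$ be 2 minus the number of edges placed or reserved at $u$. By (2) and (3),

$$\mathbb E\,t_u=\tau_u.\tag{8}$$

Each anchor lacks one edge and each carrier lacks two. Build an auxiliary graph whose nodes are the anchors, the carrier slots, and $t_u$ *open slots* for each $u$. The number of nodes is even, since it equals $2n$ minus twice the number of placed and reserved edges.

Define weights $\omega$ by starting from $\beta$ and adding, for each triple $(c,u,c')$:

| $t_u$ | Open slots | Added weight |
|---|---|---|
| 0 | none | $z_{cuc'}$ on $c^+c'^-$ |
| 1 | $u^\circ$ | $z_{cuc'}/2$ on each of $c^+u^\circ$, $u^\circ c'^-$, $c^+c'^-$ |
| 2 | $u^-,u^+$ | $z_{cuc'}$ on each of $c^+u^-$, $u^+c'^-$ |

By (4), every node has degree 1. By (6), every edge at a carrier slot has weight at most $\eta/4$. Open slots are adjacent only to carrier slots.

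We claim that every odd node set $S$ has cut weight at least 1. This is clear for singletons. It follows from (5) if both $S$ and its complement contain at least two anchors. The complement is also odd, so we may assume that $S$ contains at most one anchor and that $|S|\ge3$.

Let $S$ contain $j$ carrier slots. They send weight at least $\eta j$ to $B$. If $S$ contains an anchor, that anchor receives at most 1/2 of this weight, and it sends at least 1/2 to $B\setminus S$. The cut therefore has weight at least $\eta j$, and we may assume that $j<1/\eta$.

Each open slot in $S$ now sends at least $1-j\eta/4\ge3/4$ out of $S$. Two of them would suffice, so assume that there is at most one. Then $|S|\le j+2$, and each carrier slot in $S$ sends at most $(j+1)\eta/4\le1/2$ into $S$. Thus every node of $S$ sends at least 1/2 out of $S$, which proves the claim.

By (iv), we can sample a perfect matching with marginals $\omega$. Place the corresponding edges between cities. The triple $(c,u,c')$ contributes $z_{cuc'}t_u/2$ to each of $cu$ and $uc'$, and $z_{cuc'}(1-t_u/2)$ to $cc'$. By (8), the mean of the edges placed in this step is the sum of the last two terms of (7).

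**Step 4: closing the tour.** In the graph of placed edges, the selected ports have degree 1, the selected connectors have degree 0, and all other cities have degree 2.

This graph has no cycle. Indeed, a cycle would be a component without ports, while every city that received an edge in Step 2 is connected to a port. A cycle could therefore contain only carriers and cities with $t_u=2$. Take a city of the cycle whose class comes last in the order $C_0,A_1,\dots,C_\ell$. Its plus slot is matched to an anchor or to a later class, a contradiction.

The placed edges thus form paths between ports, covering all cities except the selected connectors. View these paths as edges of a multigraph on $\mathcal Q$. The multigraph is connected by Step 2, and its degrees $2h$ are even. Choose an Euler circuit.

At each switch, the circuit groups the $2h$ ports into $h$ pairs. Assign the connectors to these pairs by a uniformly random bijection, and join each connector to the two ports of its pair. The result is one cycle through all cities.

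Whatever the circuit, each port–connector edge of a selected switch is used with probability $1/h$. Together with the edges $q_iv_i$ from Step 2, this contributes $\sum_Q\pi_QG_Q$ to the mean. All terms of (7) are now accounted for, and every step takes expected polynomial time. ∎

#### A.2.2 Proof of Theorem 1

The proof of Property B3 also shows that $\mathcal K_{\mathcal S}$ is nonempty for every partition $\mathcal S$.

**Proof of Property B1.** The program has polynomially many variables, because switches have bounded size. To separate the cut constraints in (3), fix $r$ relays on each side in all possible ways and compute a minimum cut. The cut constraints in (5) are handled in the same way. The ellipsoid method then finds $y^*$ and a preimage under $\Psi$, and Proposition 2 produces the tour. ∎

**Proof of Property B2.** Let $\mathcal K$ be the Minkowski average of the finitely many polytopes $\mathcal K_{\mathcal S}$. By Proposition 2, it lies in $\operatorname{conv}Y$, and $\bar y(w)$ is the average of their lexicographically smallest minimizers. This average is the lexicographically smallest minimizer over $\mathcal K$, which is a vertex. ∎

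**Proof of Property B3.** Number the cities $1,\dots,n$ along an optimal tour. For an interval $I$, let $\operatorname{len}(I)$ be the length of the path through its cities in this order, and put $\mu=m|I|/n$. Call $I$ *good* if $\mu\ge8/\eta$ and every class $Z$ of $\mathcal S$ satisfies

$$(1-\eta)\frac{|Z||I|}n\le|Z\cap I|\le(1+\eta)\frac{|Z||I|}n.$$

The full interval is good. Halve it recursively, splitting an interval only if both halves are good. This partitions the cities into good intervals, which we call *blocks*.

We now construct a feasible solution. Start with $x=H_P/(2\Lambda)$ and $\beta=\frac34H_B$. By Observation 2, the cuts in (3) have weight at least $3r/(8\Lambda)=9/4$, and those in (5) have weight at least $9/8$. Also $\beta(b,B)=3/4$. All remaining weight is added inside the blocks. Fix a block $I$.

*Constraint (2).* Distribute total weight $D|P\cap I|/s$ over the switches inside $I$, uniformly for each of the two values of $h$. By symmetry, each relay receives $D$, and all cities of $W\cap I$ have the same degree. The degrees of $G_Q$ on $W$ sum to $4h+r$. The common degree therefore equals $\sigma$ if the weighted mean of $4h+r$ is

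$$\frac{s\sigma|W\cap I|}{D|P\cap I|}\in\bigl[(1-3\eta)(6s+r),\,(1+3\eta)(6s+r)\bigr]\subset[4s+r,\,8s+r].$$

A suitable mixture of $h=s$ and $h=2s$ achieves this value.

*Constraint (3).* Let each anchor in $I$ spread one unit of $x$ uniformly over $P\cap I$. Each relay receives $|B\cap I|/|P\cap I|\le1/(2\Lambda)$. Add a uniformly weighted clique on $P\cap I$ to bring the degrees to exactly $1/\Lambda$.

*Constraints (4)–(6).* Write $a_j=|A_j\cap I|$ and $n_j=|C_j\cap I|$. Set $z_{cuc'}=1/(n_{j-1}n_j)$ for all triples inside $I$ with $u\in A_j$. Then $z_{\cdot u\cdot}=1$, and the $z$-weight at any carrier slot is at most

$$\frac{1+\eta}{(1-\eta)(1+4\eta)}\le1-\eta.$$

Let each carrier slot spread its remaining weight, which is at least $\eta$, uniformly over $B\cap I$. The total weight spread in this way is

$$2\sum_jn_j-2\sum_ja_j\le2\mu\bigl[(\ell+1)(1+6\eta)-\ell(1-\eta)\bigr]\le4\mu.$$

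Since $|B\cap I|\ge16\mu$, all anchors in $I$ receive the same amount, at most 1/4. A uniformly weighted clique on $B\cap I$ brings their $\beta$-degrees to exactly 1. Every class has at least $4/\eta$ cities in $I$, and $a_j\le n_{j-1}$, so (6) holds as well.

*Cost.* The solution is feasible, so by Proposition 2 its image $\Psi$ has degree 2 at every city. The part of $\Psi$ added inside $I$ thus has total weight at most $|I|$. By the triangle inequality, its edges cost at most $\operatorname{len}(I)$ each. Together with Observation 2, this gives

$$\min_{y\in\mathcal K_{\mathcal S}}w\cdot y\le20r\operatorname{opt}(w)+\sum_{\text{blocks }I}|I|\operatorname{len}(I).$$

The full tree of halvings does not depend on $\mathcal S$. An interval $I$ of this tree becomes a block only if one of its halves is not good. There are boundedly many classes, each of size $\Omega(n)$. Hoeffding's inequality for sampling without replacement therefore bounds the probability that $I$ is a block by $ae^{-|I|/a}$. Here $a$ is an absolute constant, chosen large enough to cover short intervals.

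The intervals of the tree that contain a given tour edge have distinct sizes. Taking expectations over $\mathcal S$, we obtain

$$w\cdot\bar y(w)\le\Bigl(20r+\sum_{j\ge1}j\,ae^{-j/a}\Bigr)\operatorname{opt}(w).\qquad∎$$

#### A.2.3 Proof of Theorem 2

MaxQP is the problem of maximizing $F(\xi)=\sum_{i<j}a_{ij}\xi_i\xi_j$ over $\xi\in\{\pm1\}^n$. Arora et al. (2005) prove that, for some $\gamma_0>0$, approximating it within a factor $O(\log^{\gamma_0}n)$ is NP-hard under quasi-polynomial reductions. It therefore suffices to build a randomized constant-factor approximation from the solver.

Encode the output cut on costs $w$ by signs $\xi$, and let $X(w)_{ij}=\mathbb E\,\xi_i\xi_j=1-2\bar y(w)_{ij}$. Then (1) reads

$$(w'-w)\cdot\bigl(X(w')-X(w)\bigr)\ge0.\tag{9}$$

Running the solver under a uniformly random relabeling of the vertices preserves all hypotheses. We may thus assume that $X$ commutes with relabelings.

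For $\zeta\in\{\pm1\}^n$, let $w^\zeta_{ij}=-1$ if $\zeta_i\ne\zeta_j$, and $w^\zeta_{ij}=0$ otherwise. For uniform $\zeta$, the number

$$\kappa=\mathbb E\bigl[\zeta_i\zeta_jX(w^\zeta)_{ij}\bigr]$$

is the same for all pairs $i\ne j$.

Let $\xi$ be the output on $w^\zeta$. Let $S_+$ and $S_-$ be the two sides of $\zeta$, and let $\Sigma_+$ and $\Sigma_-$ be the sums of $\xi$ over them. The output cuts $(|S_+||S_-|-\Sigma_+\Sigma_-)/2$ edges of the bipartite graph. By hypothesis,

$$\mathbb E[-\Sigma_+\Sigma_-]\ge2\varepsilon\,\mathbb E\,|S_+||S_-|=\varepsilon n(n-1)/2.$$

Consequently,

$$n+n(n-1)\kappa=\mathbb E(\Sigma_+-\Sigma_-)^2\ge4\,\mathbb E[-\Sigma_+\Sigma_-]\ge2\varepsilon n(n-1),$$

and $\kappa\ge3\varepsilon/2$ for all large $n$.

Now take a MaxQP instance with integer coefficients, not all zero, and a maximizer $\xi^*$. Its optimum $F^*$ is at least 1, since $F$ is integer valued, has mean zero and is not identically zero.

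Draw uniform signs $\theta$, and set $a^\theta_{ij}=\theta_i\theta_ja_{ij}$ and $M=\lceil2n^2/\varepsilon\rceil$. Run the solver on $Ma^\theta$ to obtain $\xi$, and return the coordinatewise product $\theta\xi$.

For the analysis, put $\zeta=\theta\xi^*$. This vector is uniform, and $a^\theta_{ij}=a_{ij}\xi^*_i\xi^*_j\zeta_i\zeta_j$. Applying (9) to $Ma^\theta$ and $w^\zeta$ gives

$$\mathbb E F(\theta\xi)=\mathbb E\bigl[a^\theta\cdot X(Ma^\theta)\bigr]\ge\mathbb E\bigl[a^\theta\cdot X(w^\zeta)\bigr]-\frac{n^2}M=\kappa F^*-\frac{n^2}M\ge\varepsilon F^*.$$

Since $F\le F^*$, the returned value is at least $\varepsilon F^*/2$ with probability at least $\varepsilon/2$. The best of $O(1/\varepsilon)$ independent runs is the required constant-factor approximation. ∎
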